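\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Z}{{\mathcal Z}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\bb}{{\mathbf b}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Pen}{Pen}

\title[Robust Pareto fronts and one polynomial inequality]
{Exponentially convergent semidefinite approximation of robust Pareto fronts by one polynomial inequality}
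\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well a single polynomial inequality can describe the robust Pareto front of a nonconvex robust vector polynomial optimization problem.
First, for every semi-algebraic subset of a ball, the least volume error in degree $d$ is eventually zero, or $\exp(-\Theta(d^2))$, or $\exp(-\Theta(d))$.
If there are at least two objectives and the robust feasible set is nonempty and compact, then the region dominated by the front, taken in a large ball, is always of the third type.
Second, if in addition the strictly feasible points are dense in the feasible set, an explicit hierarchy of semidefinite programs attains an exponential rate from inside, in volume and in Hausdorff distance.
The resulting utopia point problems have exponentially small error, uniformly in the weights and the norm.
The constants depend on the instance, and no claim is made about practical running time.
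\end{abstract}

\maketitle

\section{Introduction}

In robust vector optimization, several objectives are minimized at once and each is evaluated in its worst scenario \cite{Ehrgott,KL}.
Even for polynomial data, the worst-case objectives and constraints are not polynomials.
Han, Jiao, Lee and Yin \cite{HJLY} replace them by the polynomial bounds of Lasserre's ``joint+marginal'' method \cite{Las10}, apply the utopia point scalarization, and study the limit as the degree grows.

Their method belongs to a wider program, in which a set defined with quantifiers is approximated by a polynomial inequality found by semidefinite programming (SDP in short).
See \cite{Las15} for robust feasible sets, \cite{MHL} for Pareto curves, \cite{GJ} for weakly efficient sets, and \cite{Averkov,DHL} for the approximation of basic semi-algebraic sets.
To our knowledge, the general rates available for such hierarchies are at best polynomial in the degree; see, e.g., \cite{STL}.
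Polynomial rates have also been shown to be optimal in the worst case for the standard moment-SOS hierarchy \cite{Optimal}.

Two questions are thus basic. What is the best accuracy that one polynomial inequality of degree $d$ can have? Can semidefinite programming reach it for robust Pareto fronts?
We answer both, up to constant factors in the exponent.

\subsection{Problem formulations and solution concepts}
Let $f_1,\ldots,f_l$ and $g_1,\ldots,g_m$ be real polynomials, with $l\ge2$, and let $\U$ and $\V$ be nonempty compact basic closed semi-algebraic sets. For $x\in\R^n$, put
\[
F_i(x):=\max_{u\in\U}f_i(x,u),\qquad G_j(x):=\min_{v\in\V}g_j(x,v).
\]
These functions are continuous and semi-algebraic. We consider
\begin{equation}\label{RVPOP}
\min\ F(x):=(F_1(x),\ldots,F_l(x))\quad{\rm s.t.}\quad x\in\Omega,\tag{RVPOP}
\end{equation}
where $\Omega:=\{x\colon G_j(x)\ge0,\ j=1,\ldots,m\}$. The following assumptions will be used.
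\begin{framed}
\begin{itemize}
\item[{\bf (H1)}] The set $\Omega$ is nonempty and compact.
\item[{\bf (H2)}] The set $\Omega$ is the closure of $\{x\colon G_j(x)>0,\ j=1,\ldots,m\}$.
\end{itemize}
\end{framed}
They follow from the hypotheses under which \cite{HJLY} approximates $\Omega$.
Under {\bf (H1)} we rescale $x$ and the $f_i$ so that
\begin{equation}\label{normal}
\|x\|\le\tfrac12\quad\text{and}\quad|F_i(x)|\le\tfrac1{2l}\qquad\text{for all }x\in\Omega\text{ and all }i.
\end{equation}

\begin{definition}
The \emph{attainable set} and the \emph{dominated region} are
\[
\Z:=\{(x,y)\colon x\in\Omega,\ y\ge F(x)\},\qquad\D:=F(\Omega)+\R^l_+ .
\]
The componentwise minimal points of $\D$ are the \emph{robust Pareto values}. They form the \emph{robust Pareto front}.
\end{definition}

A \emph{utopia point} is a vector $y^U$ with $y^U_i<\min_\Omega F_i$ for all $i$.
For positive weights $\lambda_i$ with sum $1$ and for $1\le p\le\infty$, the utopia point method minimizes
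\[
\Gamma_{\lambda,p}(x):=\|\lambda\odot(F(x)-y^U)\|_p
\]
over $\Omega$, where $\odot$ is the componentwise product.
For $p<\infty$ the minimizers are properly robust Pareto solutions, that is, robust Pareto solutions with bounded trade-offs; see \cite[Theorem 4.25]{Ehrgott} and \cite{HJLY}.

\subsection{The separation scheme}
Let $\B$ be the closed unit ball of $\R^k$, the dimension being clear from the context. For a polynomial $P$ and a set $S\subseteq\B$, put
\[
[P]:=\{z\in\B\colon P(z)\ge0\},\qquad e_d(S):=\inf_{\deg P\le d}\vol\bigl(S\,\triangle\,[P]\bigr).
\]
In the ``joint+marginal'' method, a polynomial has to follow the \emph{values} of a nonsmooth function.
We prescribe only its \emph{sign}: we require $P\ge1$ on a slightly shrunken copy of $S$ and $P\le-1$ on $\B\setminus S$.
Since $P$ is then free to vary over many orders of magnitude, a much smaller degree suffices.

\subsection{Contributions}
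Our results are the following.
\begin{itemize}
\item[(i)] For every semi-algebraic $S\subseteq\B$, the error $e_d(S)$ is eventually zero, or $\exp(-\Theta(d^2))$, or $\exp(-\Theta(d))$ (Theorem~\ref{tri}). All three cases occur.
\item[(ii)] Under {\bf (H1)} and {\bf (H2)}, an explicit SDP hierarchy gives inner approximations $[P_r]$ of $\Omega$, $\Z\cap\B$ and $\D\cap\B$ with $\deg P_r\le2r$. Their Hausdorff and volume errors are at most $Ce^{-cr}$ (Theorem~\ref{front}). No convexity is assumed, and no regularity of $\U$ or $\V$.
\item[(iii)] For $\D\cap\B$, no faster order is possible on \emph{any} instance satisfying {\bf (H1)} (Theorem~\ref{sharp}).
\item[(iv)] Under {\bf (H1)} and {\bf (H2)}, the utopia point problems built from $P_r$ return robust feasible points with optimality gap at most $Ce^{-cr}$, for all $\lambda$ and $p$ at once (Theorem~\ref{utopia}).
\end{itemize}

Several ideas come from elsewhere.
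The general exponential upper bound in (i) is a direct use of the construction of Beigel, Reingold and Spielman \cite{BRS}, which rests on Newman's polynomials \cite{Newman}.
The exponential lower bound is reduced to a theorem of Sherstov \cite{Sherstov}.
Testing exact representability by sign changes on a resolution of singularities is classical \cite{AAB,ABR}.
Separating polynomials are computed by SDP in \cite{Gan}, and deformations with finitely many critical points are used in \cite{BPR,HJ,JL}.
To our knowledge, the trichotomy with its $\exp(-\Theta(d^2))$ regime is new, and so is the logarithmic bound on the degree of the certificates.

Section~\ref{s2} collects the tools. Section~\ref{s3} proves the trichotomy, and Section~\ref{s4} constructs the hierarchy. Section~\ref{s5} applies both to \eqref{RVPOP}. The algorithm and examples are in Section~\ref{s6}, and Section~\ref{s7} concludes.

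\section{Preliminaries}\label{s2}

The letters $C,c,\gamma$ denote positive constants that depend only on the fixed data and may change from line to line.
We write $\Sigma[z]$ for the sums of squares in $\R[z]$ and $d_H$ for the Hausdorff distance.

We use the following facts from \cite[Chapter 2]{BCR}, along with the {\L}ojasiewicz inequality.
A semi-algebraic function of $\tau>0$ that tends to $0$ as $\tau\to0$ is $O(\tau^\gamma)$.
A positive semi-algebraic function is at least $\tau^C$ for small $\tau$.
A closed semi-algebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.

\begin{lemma}[Positivstellensatz with degree bounds \cite{LPR}]\label{psatz}
Suppose a polynomial $h$ is positive on a set defined by finitely many polynomial equations and non-strict inequalities.
Then $th\equiv1+t'$ modulo the equations, where $t,t'$ lie in the preordering generated by the inequalities.
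The degrees in this identity are bounded in terms of the number of variables, the number of constraints and the degrees of the data only.
\end{lemma}

\begin{lemma}[Wongkew \cite{Wongkew}]\label{tube}
If $P\ne0$, $\deg P\le d$ and $d\delta\le1$, then the points of $\B$ within distance $\delta$ of $\{P=0\}$ form a set of volume at most $Cd\delta$. Here $C$ depends only on $k$.
\end{lemma}

\begin{lemma}[Sadullaev \cite{Sadullaev}]\label{sad}
Let $K,K'$ be compact subsets of an irreducible complex affine variety $Y$, with $K$ not pluripolar in $Y$.
There is $C$ such that $\max_{K'}|a|\le C^{\deg a}\max_K|a|$ for all polynomials $a$.
\end{lemma}

If $Y$ is smooth and defined over $\R$, then a set with nonempty interior in $Y(\R)$ is not pluripolar.
The next lemma follows at once from Sherstov's $\Omega(\log L)$ bound on the threshold degree of the conjunction of two majority functions on $L$ bits each.

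\begin{lemma}[Sherstov \cite{Sherstov}]\label{sher}
Let $L$ be odd and consider all pairs $(s,t)$ of odd integers in $[-L,L]$.
A polynomial that is positive at the pairs with $s,t>0$ and negative at the other pairs has degree at least $c\log L$.
\end{lemma}

\begin{lemma}\label{vol}
{\rm (a)} If $(E_\tau)_{\tau>0}$ is a semi-algebraic family of subsets of a bounded set and $\vol E_\tau\to0$ as $\tau\to0$, then $\vol E_\tau\le C\tau^\gamma$.

{\rm (b)} Let $\psi$ be an analytic semi-algebraic map from a neighborhood of a compact box $K\subset\R^k$ to $\R^k$, with Jacobian determinant not identically zero on $K$.
Then $\vol(K\cap\psi^{-1}(E))\le C(\vol E)^\gamma$ for every Borel set $E$.
\end{lemma}

\begin{proof}
(a) The inradius of $E_\tau$ is semi-algebraic in $\tau$ and tends to $0$, so it is $O(\tau^\gamma)$.
The boundary of $E_\tau$ lies in a hypersurface of bounded degree. Now apply Lemma~\ref{tube}.

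(b) By (a), the part of $K$ where the Jacobian has modulus at most $\tau$ has volume at most $C\tau^\gamma$.
On the rest of $K$ the fibers of $\psi$ have bounded cardinality, so the preimage of $E$ there has volume at most $C\vol(E)/\tau$.
Optimize over $\tau$.
\end{proof}

We close with the construction of \cite{Newman,BRS}. For $s\ge1$, define a polynomial in the variables $a_{ij},b_{ij}$, $1\le i,j\le s$, by
\[
\Psi(a,b):=\prod_{i,j}(a_{ij}+b_{ij})\cdot\Bigl(4\sum_{i}\prod_{j}\frac{b_{ij}}{a_{ij}+b_{ij}}-2\Bigr).
\]

\begin{lemma}\label{brs}
{\rm (a)} Let all $a_{ij},b_{ij}\ge1$.
If there is $i$ with $b_{ij}\ge4sa_{ij}$ for all $j$, then $\Psi>1$.
If for every $i$ there is $j$ with $a_{ij}\ge4sb_{ij}$, then $\Psi<-1$.

{\rm (b)} For $0<\delta\le\frac12$ there are $\alpha,\beta\in1+\Sigma[t]$ of degree at most $Cs\log(1/\delta)$ such that $\beta\ge4s\alpha$ on $[0,1]$ and $\alpha\ge4s\beta$ on $[-1,-\delta]$.
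\end{lemma}

\begin{proof}
(a) The sum over $i$ is at least $1-\frac s{4s+1}>\frac34$ in the first case, and at most $\frac s{4s+1}<\frac14$ in the second.

(b) Let $h(t):=\prod_{j=0}^J(t+2^{1-j})$, with $J$ minimal such that $2^{1-J}\le\delta/2$.
Each $t\in[\delta/2,2]$ is within a factor $2$ of some $2^{1-j}$, whence $|h(-t)|\le h(t)/3$.
Since $9^s>4s$, we can take $\beta:=1+Ah(t+\delta/2)^{2s}$ and $\alpha:=1+Ah(-t-\delta/2)^{2s}$ with $A$ large.
\end{proof}

\section{The best approximation by one polynomial inequality}\label{s3}

\begin{theorem}\label{tri}
Let $S\subseteq\B$ be semi-algebraic. Exactly one of the following holds for all large $d$, with constants $C,c>0$ depending on $S$:
\begin{itemize}
\item[{\rm (I)}] $e_d(S)=0$, and $S$ agrees with some $[P]$ up to a null set;
\item[{\rm (II)}] $e^{-Cd^2}\le e_d(S)\le e^{-cd^2}$;
\item[{\rm (III)}] $e^{-Cd}\le e_d(S)\le e^{-cd}$.
\end{itemize}
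\end{theorem}

We first describe the geometry that decides the type.
Choose nonzero polynomials $q_0:=1-\|z\|^2,q_1,\ldots,q_s$ whose signs determine membership in $S$, and let $q$ be their product.
Put $\chi:=1$ on $S$ and $\chi:=-1$ elsewhere.
For $P\neq0$, the \emph{error set} $E(P):=\{z\in\B\colon\chi(z)P(z)\le0\}$ agrees with $S\,\triangle\,[P]$ up to a null set.

The sphere $z_0^2+\|z\|^2=1$ projects onto $\B$.
By Hironaka's theorem \cite{Hironaka}, there is a birational morphism, defined over $\R$, from a smooth irreducible projective variety $M$ onto the projective closure of the sphere, such that the divisor of $q$ on $M$ has simple normal crossings.
Let $\pi\colon M(\R)\to\B$ be the induced map.

Remove from $M$ the preimage of the hyperplane at infinity and the zero set of the sum of the squares of the homogeneous coordinates.
This leaves an affine variety $M_0$ with the same real points, which we embed in an affine space.
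The entries of $\pi$ lie in $\R[M_0]$, and the elements of $\R[M_0]$ are rational functions on the sphere.
Every nonempty open subset of the compact $k$-manifold $M(\R)$ is Zariski dense.
Hence neither a nonzero element of $\R[M_0]$ nor the Jacobian of $\pi$ vanishes on such a subset.

The irreducible components of $\{q=0\}$ in $M_0$ are smooth, and we call them \emph{walls}.
Around each $\zeta\in M(\R)$ there are analytic coordinates $\tau_1,\ldots,\tau_k\in\R[M_0]$, vanishing at $\zeta$, in which the walls through $\zeta$ are coordinate hyperplanes and each $q_i\circ\pi$ is a monomial times a unit.
So $\chi\circ\pi$ is constant on each open orthant near $\zeta$.

\begin{definition}
The point $\zeta$ is \emph{even} if $\chi\circ\pi=\pm\prod_{j\in J}\sign\tau_j$ on these orthants for some $J\subseteq\{1,\ldots,k\}$, and \emph{odd} otherwise.
At an even point, a wall $\{\tau_j=0\}$ has \emph{parity} $1$ if $j\in J$ and parity $0$ if not.
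\end{definition}

Only walls can occur in $J$, because $\chi\circ\pi$ is locally constant off the walls.
Parity $1$ means that $\chi\circ\pi$ changes sign across the wall at nearby points lying on no other wall.
Thus, if all points are even, the parity of each wall is locally constant on its real points.

\begin{remark}\label{transfer}
Let $a/b$ be a rational function on the sphere with $\deg a,\deg b\le d$.
The expression $(ab)(z_0,z)+(ab)(-z_0,z)$ is even in $z_0$. On the sphere it is therefore a polynomial in $z$, of degree at most $2d$.
It has sign $\chi(z)$ whenever $a/b$ has this sign at both points over $z$.
For upper bounds, it thus suffices to construct rational functions on $M$.
\end{remark}

\begin{lemma}\label{odd}
If there is an odd point, then $e_d(S)\ge e^{-Cd}$.
\end{lemma}

\begin{proof}
Work in the coordinates $\tau$ at that point, and regard $\chi\circ\pi$ as a function of the orthant $\sigma\in\{\pm1\}^k$.
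Over the field with two elements this function is not affine, so it has a nonzero second difference.
Hence there are $\sigma$ and $a,b\in\{0,1\}^k$ such that its value at $\sigma$ differs from its values at all three of $\sigma(-1)^a$, $\sigma(-1)^b$ and $\sigma(-1)^{a+b}$.

For a large odd $L$, odd integers $s,t\in[-L,L]$ and $\theta\in[1,2]^k$, put
\[
\tau_i(\theta,s,t):=L^{-4}\sigma_i\theta_is^{a_i}t^{b_i}.
\]
These numbers have modulus between $L^{-4}$ and $2L^{-2}$.
If $\mu$ bounds the degrees of the monomials, then $|q_i\circ\pi|\ge cL^{-4\mu}$ at these points.
Let $\psi$ be the Taylor polynomial of $\pi$ of a fixed order $K\ge2\mu$, so large that the Jacobian of $\psi$ is not identically zero.
At our points $\|\psi-\pi\|\le CL^{-2K-2}$, so $q_i\circ\psi$ and $q_i\circ\pi$ have the same sign for all $i$.

Let $P\ne0$ have degree at most $d$. By Lemma~\ref{vol}(b), the set of $\theta$ for which $\psi(\tau(\theta,s,t))\in E(P)$ for some $(s,t)$ has measure at most
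\[
CL^{4k+2}(\vol E(P))^\gamma .
\]
If this is less than $1$, choose $\theta$ outside that set.
Then one of $\pm P(\psi(\tau(\theta,s,t)))$ is a polynomial as in Lemma~\ref{sher}, of degree at most $2Kd$.
This is impossible when $L$ is the least odd integer above $e^{C_1d}$, with $C_1$ large.
For that $L$ we obtain $\vol E(P)\ge cL^{-(4k+2)/\gamma}$.
\end{proof}

\begin{lemma}\label{evenup}
If all points are even, then $e_d(S)\le e^{-cd^2}$ for large $d$.
\end{lemma}

\begin{proof}
By compactness there are finitely many points $\zeta_i\in M(\R)$, radii $\rho_i>0$ and nonzero $t_i\in\R[M_0]$ with the following properties.
The balls $\|\zeta-\zeta_i\|<\rho_i/2$ cover $M(\R)$. We have $|t_i|\le1$ on $M(\R)$. Off the walls, $\sign t_i=\chi\circ\pi$ on the ball $\|\zeta-\zeta_i\|<\rho_i$.
Define
\[
\varrho(t):=\sum_{j=0}^d\frac{2^{-jd}\,t}{4^{-jd}+t^2},\qquad
R(\zeta):=\sum_i\Bigl(\frac{\rho_i^2}{\|\zeta-\zeta_i\|^2}\Bigr)^{d}\varrho(t_i(\zeta)).
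\]
The number $\varrho(t)$ has the sign of $t$ and modulus at most $d+1$. Its modulus is at least $2^{-d-1}$ when $2^{-d^2}\le|t|\le1$.

Let $\zeta$ lie off the walls and the centers, with all $|t_i(\zeta)|\ge2^{-d^2}$.
The terms of $R$ with $\|\zeta-\zeta_i\|<\rho_i$ have sign $\chi(\pi(\zeta))$, and one of them has modulus at least $4^d2^{-d-1}$.
Each remaining term has modulus at most $d+1$. So $R(\zeta)$ has the correct sign when $d$ is large.

The function $R$ has degree $O(d)$ on the sphere.
By Lemma~\ref{vol}(a), the image under $\pi$ of $\{\min_i|t_i|\le2^{-d^2}\}$ has volume at most $C2^{-\gamma d^2}$.
Remark~\ref{transfer} finishes the proof.
\end{proof}

\begin{lemma}\label{exact}
If all points are even and every wall has constant parity, then {\rm (I)} holds.
\end{lemma}

\begin{proof}
Consider the ideal in $\R[M_0]$ of the union of the walls of parity $1$. It is locally principal.
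So $M(\R)$ has a finite open cover $(O_i)$, with elements $t_i$ of the ideal that generate it at every point of $O_i$ and have sign $\chi\circ\pi$ on $O_i$ off the walls.
Each quotient $t_j/t_i$ extends continuously to $O_i$. On $O_i\cap O_j$ it has no zero and is positive on a dense set, hence everywhere.

Let $(\omega_j)$ be a continuous partition of unity subordinate to the cover, and let compact sets $K_i\subset O_i$ cover $M(\R)$.
Then $\sum_j\omega_jt_j/t_i>0$ on $K_i$.
By the Weierstrass theorem, this remains true for suitable polynomials $\tilde\omega_j$ in place of the $\omega_j$.
Thus $\sum_j\tilde\omega_jt_j$ has sign $\chi\circ\pi$ off the walls, and Remark~\ref{transfer} applies.
\end{proof}

\begin{lemma}\label{evenlow}
If all points are even and some wall $Y$ has nonconstant parity, then $e_d(S)\ge e^{-Cd^2}$.
\end{lemma}

\begin{proof}
Choose two points of $Y(\R)$, of parities $0$ and $1$, that lie on no other wall.
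Since $M_0$ is smooth and affine, some derivation $\partial$ of $\R[M_0]$ is transversal to $Y$ at both.
Let $Y_0,Y_1\subset Y(\R)$ be small compact boxes around the two points, in analytic semi-algebraic charts. Put
\[
\psi(\zeta,t):=\sum_{j=0}^K\frac{t^j}{j!}(\partial^j\pi)(\zeta),\qquad\zeta\in Y .
\]
This is the Taylor polynomial of $\pi$ along the flow of $\partial$.
Along that flow, $|q_i\circ\pi|\ge c|t|^\mu$ for some $\mu$, uniformly for $\zeta\in Y_0\cup Y_1$ and small $t$.
Fix $K\ge\mu$ so large that the Jacobian of $\psi$ is not identically zero over either box.
There is then $t_0>0$ such that $\psi(\zeta,\pm t)\in\B$ and
\begin{equation}\label{par}
\chi(\psi(\zeta,-t))=(-1)^\iota\chi(\psi(\zeta,t))\qquad(\zeta\in Y_\iota,\ \iota\in\{0,1\},\ 0<t\le t_0).
\end{equation}

Let $P\ne0$ have degree at most $d$, and write
\[
P(\psi(\zeta,t))=\sum_{j=0}^{Kd}a_j(\zeta)t^j,\qquad A_j:=\max_{Y_0\cup Y_1}|a_j| .
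\]
The $a_j$ are polynomials of degree $O(d)$, and not all $A_j$ vanish.
The wall $Y$ is irreducible over $\mathbb C$, since it is smooth, irreducible over $\R$ and has a real point.
By Lemma~\ref{sad}, $\max_{Y_\iota}|a_j|\ge C^{-d}A_j$ for both $\iota$, and $|a_j|\le C^dA_j$ on a fixed complex neighborhood of $Y_0\cup Y_1$ in $Y$.
Cauchy's estimate now gives a constant $C_1$ such that
\begin{equation}\label{big}
|a_j|\ge C_1^{-d}A_j\ \text{ on a subset of $Y_\iota$ of measure at least $C_1^{-d}$},\qquad\iota=0,1.
\end{equation}

Next we find a scale at which one power of $t$ dominates.
Fix $L\ge1$ with $e^{Ld}>KdC_1^d$ for all $d\ge1$.
The function $s\mapsto\max_j(\log A_j-js)$ has at most $Kd+1$ linear pieces.
Hence the interval of length $3Ld(Kd+1)$ starting at $\log(1/t_0)$ contains an interval of length $3Ld$ on which a single index $j$ attains the maximum.
The slopes are distinct integers. So for $s$ in the middle third of the latter interval and $t=e^{-s}$,
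\[
A_jt^j\ge e^{Ld}A_it^i\qquad\text{for all }i\ne j.
\]
These values of $t$ fill an interval of length at least $e^{-Cd^2}$.

Take $\iota\not\equiv j \pmod 2$. For such $t$ and for $\zeta$ in the subset of $Y_\iota$ given by \eqref{big}, the sign of $P(\psi(\zeta,\pm t))$ is that of $a_j(\zeta)(\pm t)^j$.
By \eqref{par}, one of the points $\psi(\zeta,\pm t)$ lies in $E(P)$.
So $\psi^{-1}(E(P))$ has measure at least $e^{-Cd^2}$ in $Y_\iota\times[-t_0,t_0]$. Lemma~\ref{vol}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tri}]
Up to a null set, $S=\B\cap\bigcup_i\bigcap_j\{q_{ij}\ge0\}$ for nonzero polynomials $q_{ij}$ with $|q_{ij}|\le1$ on $\B$. By repetition we may let $i$ and $j$ have the same range.
By Lemma~\ref{brs}, the polynomial $\Psi\bigl((\alpha(q_{ij})),(\beta(q_{ij}))\bigr)$ has degree $O(\log(1/\delta))$, and it has the correct sign almost everywhere outside $\bigcup_{i,j}\{|q_{ij}|<\delta\}$.
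That set meets $\B$ in volume $O(\delta^\gamma)$. Therefore $e_d(S)\le e^{-cd}$ for large $d$.

If there is an odd point, Lemma~\ref{odd} now gives (III).
Otherwise, either Lemma~\ref{exact} gives (I), or Lemmas~\ref{evenup} and~\ref{evenlow} give (II).
\end{proof}

\begin{corollary}\label{crit}
{\rm (a)} If every point of $\B$ has a neighborhood in $\B$ on which $S$ is given by one polynomial inequality, then $S$ is of type {\rm (I)} or {\rm (II)}.

{\rm (b)} Let $k=2$. Suppose $\chi$ changes sign across a chord of $\B$ along one open segment, and does not change sign along another. Then $S$ is of type {\rm (III)}.
\end{corollary}

\begin{proof}
(a) Take a finite subcover and include its polynomials among the $q_i$. Then all points are even.

(b) Include the equation of the chord among the $q_i$. It cuts out a smooth conic on the sphere, whose strict transform in $M$ is isomorphic to it.
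This gives a wall with connected real locus. If all points were even, its parity would be constant, contrary to the hypothesis.
\end{proof}

\section{The separation relaxation method}\label{s4}

The polynomials of Section~\ref{s3} come from a quantifier-free description of $S$.
We now construct semidefinite programs directly from a description with quantifiers.
The idea is to represent a set and its complement, approximately, by systems with finitely many solutions over each point $z$.
This finiteness lets the unknown polynomial $P$ absorb the denominators of the Positivstellensatz.

\begin{definition}
A \emph{model} with parameter $z$ is a pair $(\varphi,\eta)$, where $\eta$ is a positive integer power of $\varepsilon$ and
\[
\varphi=-\sum_{i=1}^\nu w_i^{2D}+\varphi_0,\qquad\varphi_0\in\R[\varepsilon,z,w],\quad\deg_w\varphi_0<2D,\quad D\ge2 .
\]
For fixed $\varepsilon$, put $\varphi^*(z):=\max_{w\in\R^\nu}\varphi$, and let $I(\varphi)\subset\R[z,w]$ be the ideal generated by the derivatives $\partial\varphi/\partial w_i$.
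\end{definition}

The function $\varphi^*$ is continuous and semi-algebraic in $(\varepsilon,z)$.
The derivatives have the coprime leading terms $-2Dw_i^{2D-1}$.
Hence $\R[z,w]/I(\varphi)$ is a free $\R[z]$-module of rank $N:=(2D-1)^\nu$. A basis is the vector $\bb$ of monomials in $w$ with all exponents at most $2D-2$.
We call the expansion in this basis the \emph{normal form}.
It depends polynomially on $\varepsilon$, and passing to it increases degrees by at most a constant factor.

\begin{lemma}\label{root}
Let $\varepsilon\in(0,1]$ and let $z$ range over a bounded set. The complex critical points of $\varphi(z,\cdot)$ have norm at most $C$.
If $\varphi^*(z)\le-\eta$, there is a real $(\nu+1)\times N$ matrix $R$ with $\|R\|\le C\eta^{-2N}$ such that the normal form of $-\eta/2-\varphi-\|R\bb\|^2$ vanishes at $z$.
\end{lemma}

\begin{proof}
Fix $z$ and work in the $N$-dimensional quotient algebra.
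The eigenvalues of multiplication by a polynomial are its values at the complex critical points, of which there are at most $N$.
Multiplication by $w_i$ has bounded entries, which proves the first claim.

Let $\delta:=c_1\eta$ with $c_1$ small. For $\theta\in[0,1]^\nu$ put
\[
a:=-\eta/2-\varphi-\delta\sum_i(w_i+\theta_i)^2 .
\]
At a critical point with all $|{\rm Im}\,w_i|\le\delta$, we have
\[
{\rm Re}\,a(w)\ge-\eta/2-\varphi(z,{\rm Re}\,w)-C\delta\ge\eta/4 .
\]
At any other critical point, ${\rm Im}\,a(w)$ is affine in $\theta$, with some coefficient of modulus at least $2\delta^2$.
So $|{\rm Im}\,a(w)|<\delta^2/(2N)$ holds only on a set of $\theta$ of measure at most $1/(2N)$.
We can thus choose $\theta$ so that the spectrum of the multiplication matrix $M_a$ has distance at least $c\eta^2$ from $(-\infty,0]$.

The principal square root of $M_a$ is a real polynomial in $M_a$. It is therefore multiplication by an element $a_1$ with $a_1^2=a$.
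Express it by Cauchy's formula on the boundary of the union of the discs of radius $c\eta^2/2$ around the eigenvalues.
There the resolvent has norm at most $C\eta^{-2N}$ by Cramer's rule, so the coefficients of $a_1$ obey the same bound.
The rows of $R$ are the coefficient vectors of $a_1$ and of the $\sqrt\delta\,(w_i+\theta_i)$.
\end{proof}

Models are obtained from equations by penalization.
Let $e(\varepsilon,z,\xi)$ be a vector of polynomials and let $a\ge1$ be an integer.
Choose $D\ge2$ with $D>\deg_\xi e$, and put $\kappa:=2Da+1$, $\mu:=\kappa+2a$ and $\eta:=\varepsilon^{2D\mu-\kappa}$. Define
\[
\varphi(z,w):=\eta\Bigl(1-\varepsilon^{-2a}\|e(\varepsilon,z,\xi)\|^2-\varepsilon^\kappa\sum_i\xi_i^{2D}\Bigr),\qquad\xi=\varepsilon^{-\mu}w .
\]
A term of $\|e\|^2$ of degree $j$ in $\xi$ acquires the factor $\varepsilon^{(2D-1-j)\mu}$. Hence $\Pen(e,a):=(\varphi,\eta)$ is a model.
For any fixed $C$ and all small $\varepsilon$, the definition gives
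\begin{align}
e(\varepsilon,z,\xi)=0\text{ for some }\|\xi\|\le C\varepsilon^{-a}\ &\Longrightarrow\ \varphi^*(z)\ge0,\label{pen1}\\
\varphi^*(z)\ge-\eta\ &\Longrightarrow\ \|e(\varepsilon,z,\xi)\|\le2\varepsilon^a\text{ for some }\xi.\label{pen2}
\end{align}

Now let $(\varphi,\eta)$ be a model with parameter $(x,z)$, where the block $x$ may be empty.
Let $e$ consist of $\|x\|^2+x_0^2-1$ and the $N$ coefficients of the normal form of $-\eta/2-\varphi-\|R\bb\|^2$.
Take $\xi:=(x,x_0,R)$ and define $a$ by $\varepsilon^a=\eta^{2N}$.
We call $(\varphi',\eta'):=\Pen(e,a)$ the \emph{complement of $(\varphi,\eta)$ over $x$}. It has parameter $z$.

\begin{lemma}\label{compl}
For all small $\varepsilon$ and all $z\in\B$, the following hold.
\begin{itemize}
\item[{\rm (a)}] If $\varphi^*(x,z)\le-\eta$ for some $\|x\|\le1$, then $(\varphi')^*(z)\ge0$.
\item[{\rm (b)}] If $(\varphi')^*(z)\ge-\eta'$, then $\varphi^*(x,z)<0$ for some $\|x\|\le2$.
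\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{root} and \eqref{pen1}.
In (b), \eqref{pen2} provides $(x,x_0,R)$ with $\|e\|\le2\eta^{2N}$, so $\|x\|\le2$.
Evaluate the normal form at a maximizer of $\varphi(x,z,\cdot)$, which is a bounded critical point.
This yields $\varphi^*(x,z)\le-\eta/2+C\eta^{2N}<0$.
\end{proof}

Let $\T(\varphi)$ be the preordering of all polynomials
\[
\sigma_0+\sigma_1(1-\|z\|^2)+\sigma_2\varphi+\sigma_3(1-\|z\|^2)\varphi,\qquad\sigma_i\in\Sigma[z,w].
\]
Its truncation $\T_r(\varphi)$ allows only squares of polynomials $h(z)^T\bb$ with $\deg h\le r$.
For two models $\varphi_+,\varphi_-$ with parameter $z$, consider the problem
\begin{equation}\label{sdp}
\begin{aligned}
\text{find }\ &P\in\R[z],\quad\deg P\le2r,\\
{\rm s.t.}\ \ &P-1\in\T_r(\varphi_+)+I(\varphi_+),\\
&{-P}-1\in\T_r(\varphi_-)+I(\varphi_-).
\end{aligned}\tag{SDP$_{\varepsilon,r}$}
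\end{equation}
Membership in the ideals is the vanishing of normal forms, a linear condition. So \eqref{sdp} is a semidefinite feasibility problem with eight Gram matrices of order $O(r^k)$.
Evaluation at a maximizer $w$ shows that every solution satisfies
\begin{equation}\label{sound}
\pm P\ge1\quad\text{on}\quad A_\pm(\varepsilon):=\{z\in\B\colon\varphi_\pm^*(z)\ge0\}.
\end{equation}

The next lemma is the key algebraic step. It replaces a denominator in $(z,w)$ by a strictly positive one in $z$ alone.

\begin{lemma}\label{descent}
Let $h\in\R[z]$, and suppose $th\equiv1+t'$ modulo $I(\varphi)$ with $t,t'\in\T(\varphi)$, all degrees being at most $d$.
Then there is $W\in1+\Sigma[z]$ with $\deg W\le Cd$ and $Wh\in\T_{Cd}(\varphi)+I(\varphi)$. The constant $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
For $j=0,\ldots,N$, put $\mu_j:=(h-1)^2/4+j$ and $t_j:=1+\mu_jt\in\T(\varphi)$. Then
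\[
t_jh\equiv h+\mu_j(1+t')=(h+1)^2/4+j+\mu_jt'\in\T(\varphi).
\]
Let $M_t$ be the $N\times N$ matrix over $\R[z]$ of multiplication by $t$, and put $n_j:=\det({\rm Id}+\mu_jM_t)\in\R[z]$.
By the Cayley--Hamilton theorem, $n_j\equiv t_j\tilde t_j$ for some $\tilde t_j$ of degree $O(d)$. Consequently,
\[
n_j^2h\equiv\tilde t_j^{\,2}\,t_j\,(t_jh)\in\T(\varphi)+I(\varphi).
\]
The polynomial $\mu\mapsto\det({\rm Id}+\mu M_t)$ has degree at most $N$ and value $1$ at $0$.
Lagrange interpolation at $\mu_0,\ldots,\mu_N$ gives $\sum_j\ell_jn_j=1$, where $\ell_j:=\prod_{i\ne j}\mu_i/(i-j)\in\R[z]$. Therefore
\[
W:=\Bigl(\sum_j\ell_j^2\Bigr)\Bigl(\sum_jn_j^2\Bigr)=1+\sum_{i<j}(\ell_in_j-\ell_jn_i)^2
\]
lies in $1+\Sigma[z]$, and $Wh\in\T(\varphi)+I(\varphi)$.
All degrees are $O(d)$, and they remain so when the squared polynomials are put in normal form.
\end{proof}

\begin{theorem}\label{sep}
Suppose $A_+(\varepsilon)\cap A_-(\varepsilon)=\emptyset$ for all small $\varepsilon>0$.
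Then \eqref{sdp} is feasible for all small $\varepsilon>0$ and all $r\ge C\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
The set of $(\varepsilon,z)\in[0,1]\times\B$ with $\varphi_+^*\ge0$ is closed and semi-algebraic.
Write it as $\bigcup_{i=1}^s\bigcap_{j=1}^s\{q_{ij}(\varepsilon,z)\ge0\}$, with $|q_{ij}|\le1$ on $[0,1]\times\B$.
On the compact set $A_-(\varepsilon)$, the function $\max_i\min_jq_{ij}$ is negative.
By semi-algebraicity there is $C_1\ge1$ such that it is at most $-\delta$ there, where $\delta:=\varepsilon^{C_1}$ and $\varepsilon$ is small.

Take $\alpha,\beta$ from Lemma~\ref{brs}(b). By the Markov--Luk\'acs theorem there are $\sigma,\sigma'\in\Sigma[t]$ of degree $O(\log(1/\varepsilon))$ such that
\begin{equation}\label{luk}
\beta-4s\alpha-\sigma\cdot t(1-t)\in\Sigma[t],\qquad\alpha-4s\beta+\sigma'\cdot(t+\delta)(t+1)\in\Sigma[t].
\end{equation}
Introduce new variables $a_{ij},b_{ij},c_{ij},c'_{ij}$ and the constraints
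\begin{equation}\label{aux}
\begin{gathered}
a_{ij}-1\ge0,\quad b_{ij}-1\ge0,\quad c_{ij}\ge0,\quad c'_{ij}\ge0,\\
b_{ij}-4sa_{ij}-c_{ij}q_{ij}(1-q_{ij})\ge0,\\
a_{ij}-4sb_{ij}+c'_{ij}(q_{ij}+\delta)(q_{ij}+1)\ge0 .
\end{gathered}
\end{equation}
They force $b_{ij}\ge4sa_{ij}$ when $q_{ij}\in[0,1]$, and $a_{ij}\ge4sb_{ij}$ when $q_{ij}\in[-1,-\delta]$.
By Lemma~\ref{brs}(a), the polynomial $\pm\Psi(a,b)-1$ is positive on the set defined by \eqref{aux} together with
\[
1-\|z\|^2\ge0,\qquad\varphi_\pm\ge0,\qquad\nabla_w\varphi_\pm=0 .
\]
The degrees and the numbers of variables and constraints in this system do not depend on $\varepsilon$.
So Lemma~\ref{psatz} gives certificates of bounded degree.

In these certificates, substitute $\alpha(q_{ij}),\beta(q_{ij}),\sigma(q_{ij}),\sigma'(q_{ij})$ for $a_{ij},b_{ij},c_{ij},c'_{ij}$.
By \eqref{luk}, every left-hand side in \eqref{aux} becomes a sum of squares in $z$, and $\Psi$ becomes a polynomial $P_0\in\R[z]$.
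We obtain
\[
t_\pm(\pm P_0-1)\equiv1+t'_\pm\quad\text{modulo }I(\varphi_\pm),\qquad t_\pm,t'_\pm\in\T(\varphi_\pm),
\]
with degrees $O(\log(1/\varepsilon))$.
Let $W_\pm$ be given by Lemma~\ref{descent}, and put $P:=W_+W_-P_0$. Then
\[
\pm P-1=W_\mp\cdot W_\pm(\pm P_0-1)+(W_+W_--1).
\]
Both $W_\mp$ and $W_+W_--1$ are sums of squares, so $P$ solves \eqref{sdp} for $r\ge C\log(1/\varepsilon)$.
\end{proof}

We apply this to sets with two blocks of quantifiers.
Let $\W=\{u\colon h_1(u)\ge0,\ldots,h_s(u)\ge0\}$ be nonempty and compact, with a ball constraint added among the $h_i$. For a polynomial $h_0(x,z,u)$ and $\tau\ge0$, put
\[
H(x,z):=\max_{u\in\W}h_0(x,z,u),\qquad S_\tau:=\{z\in\B\colon H(x,z)\le-\tau\text{ for some }x\}.
\]
Again the block $x$ may be empty. Define three models as follows:
\begin{itemize}
\item $(\varphi_1,\eta_1):=\Pen(e,1)$, with $e:=(h_i-v_i^2)_{i=0}^s$, unknowns $\xi:=(u,v)$ and parameter $(x,z)$;
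\item $(\varphi_+,\eta_+)$ is the complement of $(\varphi_1,\eta_1)$ over $x$;
\item $(\varphi_-,\eta_-)$ is the complement of $(\varphi_+,\eta_+)$ over the empty block.
\end{itemize}
Let $\varepsilon_r$ be the least $\varepsilon\in\{2^{-1},\ldots,2^{-r}\}$ for which \eqref{sdp} is feasible, and let $P_r$ be \emph{any} solution for that $\varepsilon$.

\begin{theorem}\label{hier}
Suppose that $H(x,z)\le0$ and $z\in\B$ imply $\|x\|\le1$. Then $P_r$ exists for all large $r$, and
\[
S_{Ce^{-cr}}\subseteq\{z\in\B\colon P_r(z)\ge1\}\subseteq[P_r]\subseteq\bigcup_{\tau>0}S_\tau .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{compl}(b) shows that $\varphi_-^*(z)\ge0$ implies $\varphi_+^*(z)<0$.
So Theorem~\ref{sep} applies, and $\varepsilon:=\varepsilon_r\le Ce^{-cr}$ for large $r$.

Let $\|x\|\le2$ and $z\in\B$. By \eqref{pen1}, $H(x,z)\ge0$ implies $\varphi_1^*(x,z)\ge0$.
If $\varphi_1^*(x,z)\ge-\eta_1$, then \eqref{pen2} gives a point $u$ with $h_i\ge-2\varepsilon$ for $i=0,\ldots,s$.
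This point is bounded. By the {\L}ojasiewicz inequality it lies within $C\varepsilon^\gamma$ of $\W$, where we may take $\gamma\le1$. Hence $H(x,z)>-C_1\varepsilon^\gamma$.

If $z\in S_{C_1\varepsilon^\gamma}$, it follows that $\varphi_1^*(x,z)<-\eta_1$ for some $\|x\|\le1$.
Then $\varphi_+^*(z)\ge0$ by Lemma~\ref{compl}(a), and $P_r(z)\ge1$ by \eqref{sound}.

If $z\in[P_r]$, then $\varphi_-^*(z)<0$ by \eqref{sound}, so $\varphi_+^*(z)>-\eta_+$ by Lemma~\ref{compl}(a).
Lemma~\ref{compl}(b) gives $\|x\|\le2$ with $\varphi_1^*(x,z)<0$. Thus $H(x,z)<0$.
\end{proof}

\section{The utopia point scalarization and the front of \eqref{RVPOP}}\label{s5}

Let $\W$ be the product of $\U$, $\V$ and the unit simplex of $\R^{l+m}$. Then
\begin{equation}\label{H}
\max_{(u,v,\theta)\in\W}\Bigl(\sum_i\theta_i(f_i(x,u)-y_i)-\sum_j\theta_{l+j}g_j(x,v)\Bigr)=\max_{i,j}\{F_i(x)-y_i,\,-G_j(x)\}.
\end{equation}
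We use this function as $H$ in Theorem~\ref{hier}.
With $z=y$ and $x$ eliminated, $S_0=\D\cap\B$.
With $z=(x,y)$ and nothing eliminated, $S_0=\Z\cap\B$.
With $z=x$ and the objectives omitted from \eqref{H}, $S_0=\Omega$.

\begin{theorem}\label{front}
Assume {\bf (H1)}, {\bf (H2)} and \eqref{normal}. Let $S$ be $\Omega$, $\Z\cap\B$ or $\D\cap\B$, and let $P_r$ be the corresponding polynomial. For all large $r$,
\[
[P_r]\subseteq S,\qquad d_H([P_r],S)\le Ce^{-cr},\qquad\vol(S\setminus[P_r])\le Ce^{-cr}.
\]
If $S=\D\cap\B$, then every robust Pareto value lies within $Ce^{-cr}$ of a zero of $P_r$ in $\B$.
Moreover, every such zero $y$ lies in $\D$, while $y-Ce^{-cr}(1,\ldots,1)$ does not.
\end{theorem}

\begin{proof}
We first check that $\bigcup_{\tau>0}S_\tau$ is dense in $S$. For $\Omega$ this is {\bf (H2)}.
In the other two cases, let $x\in\Omega$ and $y\ge F(x)$ represent a point of $S$.
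By \eqref{normal}, moving $y$ slightly toward $F(x)$ brings the point into the interior of $\B$.
Next increase all coordinates of $y$ slightly, and then replace $x$ by a nearby strictly feasible point. This makes $H$ negative.

By compactness, $d_H(S_\tau,S)\to0$ as $\tau\to0$.
Also $\vol(S\setminus S_\tau)\to0$, because a semi-algebraic set differs from its closure by a null set.
Both quantities are $O(\tau^\gamma)$, by semi-algebraicity and Lemma~\ref{vol}(a).
The displayed claims follow from Theorem~\ref{hier}, with $\tau:=Ce^{-cr}$.

Now let $S=\D\cap\B$, and put $\delta:=d_H(S_\tau,S)$.
A robust Pareto value lies in no $S_{\tau'}$ with $\tau'>0$, so $P_r$ is negative there.
It is within $\delta$ of a point where $P_r\ge1$, hence within $\delta$ of a zero.

Finally, let $y\in\B$ satisfy $y-\delta(1,\ldots,1)\ge F(x)$ for some $x\in\Omega$.
Some $y'\in S_\tau$ is within $\delta$ of $F(x)$, and so $y\ge y'$.
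Since $H$ is nonincreasing in $y$, we get $y\in S_\tau$ and $P_r(y)\ge1$. Thus $y$ is not a zero of $P_r$.
\end{proof}

In particular, accuracy $\delta$ for the entire front is reached with Gram matrices of order $O(\log^l(1/\delta))$.
The next theorem shows that the order of the degree cannot be improved on any instance.

\begin{theorem}\label{sharp}
Assume {\bf (H1)} and \eqref{normal}. Then $\D\cap\B$ is of type {\rm (III)}.
Moreover, $d_H([P],\D\cap\B)\ge e^{-Cd}$ for all large $d$ and all $P$ of degree at most $d$.
\end{theorem}

\begin{proof}
Consider the planar set $\D_2:=(F_1,F_2)(\Omega)+\R^2_+$ in the disc of radius $3/4$, and the chord $y_1=\min_\Omega F_1$.
Where $y_2>1/4$, the set $\D_2$ lies on exactly one side of the chord. Where $y_2<-1/4$, it lies on neither side.
By Corollary~\ref{crit}(b), $\D_2$ is of type (III) in this disc.

For $y_3,\ldots,y_l\in(\frac1{2l},\frac1l)$, the slice of $\D$ equals $\D_2$ and the slice of $\B$ contains the disc.
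Fubini's theorem gives $e_d(\D\cap\B)\ge e^{-Cd}$, so $\D\cap\B$ is of type (III).

Let $\delta:=d_H([P],\D\cap\B)$, where we may assume $P\ne0$.
Every point of the symmetric difference of the two sets is within $\delta$ of $\{Pq=0\}$, with $q$ as in Section~\ref{s3}.
By Lemma~\ref{tube}, either $\delta\ge c/d$ or $Cd\delta\ge e_d(\D\cap\B)$. Both alternatives give the claim.
\end{proof}

To recover decisions, let $P_r$ be the polynomial for $\Z\cap\B$ and consider
\begin{equation}\label{Pr}
\min\bigl\{\|\lambda\odot(y-y^U)\|_p\colon P_r(x,y)\ge0,\ \|(x,y)\|\le1\bigr\}.\tag{${\rm P}^{\rm utopia}_r$}
\end{equation}
For integer $p$, raising the objective to the power $p$ gives an ordinary polynomial optimization problem with two constraints.

\begin{theorem}\label{utopia}
Assume {\bf (H1)}, {\bf (H2)} and \eqref{normal}. There are $C,c,r_0$, independent of $\lambda$ and $p\in[1,\infty]$, such that for $r\ge r_0$ every optimal solution $(x_r,y_r)$ of \eqref{Pr} satisfies
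\[
x_r\in\Omega,\qquad F(x_r)\le y_r,\qquad\Gamma_{\lambda,p}(x_r)\le\min_\Omega\Gamma_{\lambda,p}+Ce^{-cr}.
\]
For fixed $\lambda$ and integer $p$, the point $x_r$ lies within $C'e^{-c'r}$ of a properly robust Pareto solution minimizing $\Gamma_{\lambda,p}$, where $C',c'>0$ may depend on $\lambda$ and $p$.
\end{theorem}

\begin{proof}
The first two claims hold because $[P_r]\subseteq\Z$. They imply $\Gamma_{\lambda,p}(x_r)\le\|\lambda\odot(y_r-y^U)\|_p$.
Let $x^*$ minimize $\Gamma_{\lambda,p}$ on $\Omega$.
By Theorem~\ref{front}, $(x^*,F(x^*))$ is within $Ce^{-cr}$ of $[P_r]$.
The objective of \eqref{Pr} is $1$-Lipschitz, so the third claim follows.

For integer $p$, the function $\Gamma_{\lambda,p}$ is semi-algebraic.
The {\L}ojasiewicz inequality on $\Omega$ then bounds the distance to its set of minimizers by a constant times a positive power of the optimality gap.
\end{proof}

\section{The Scheme and Examples}\label{s6}

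The procedure is summarized below. Quantifier elimination enters only its analysis.

\begin{framed}
\noindent{\bf Algorithm.} Given the data of \eqref{RVPOP}, scaled as in \eqref{normal}, and an order $r$:
\begin{enumerate}
\item Form $\varphi_1,\varphi_+,\varphi_-$ from \eqref{H}, with $z=y$ for the front or $z=(x,y)$ for decisions.
\item Solve \eqref{sdp} for $\varepsilon=2^{-r},2^{-r+1},\ldots,2^{-1}$, stopping at the first solution $P_r$.
\item Return the hypersurface $\{P_r=0\}$ in $\B$, or solve \eqref{Pr} for the desired $\lambda$ and $p$.
\end{enumerate}
\end{framed}

\begin{example}
All three types occur among feasible sets in the disc of radius $2$.
The robust constraint $1-x^Tv\ge0$ for all $\|v\|\le1$ defines the unit disc, which is of type (I).
The same constraint for all $|v_1|+|v_2|\le1$ defines a square. It is of type (III), by Corollary~\ref{crit}(b) applied to the chord through one side.

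The constraints $x_1^3-x_1-x_2^2\ge0$ and $x_1\le\frac12$ define the region bounded by the oval of an irreducible cubic.
Corollary~\ref{crit}(a) applies to this set.
A polynomial describing it exactly would contain the cubic to an odd power, and so would also change sign across the second branch, near $(1,0)$.
The set is therefore of type (II).
\end{example}

\begin{example}
Take $f_1(x,u)=xu$ and $\U=[-1,1]$, so that $F_1(x)=|x|$.
On $[-\frac12,\frac12]$, every polynomial upper bound of degree $d$ has uniform error at least $c/d$, by Bernstein's classical theorem.
Even rational upper bounds have error at least $e^{-C\sqrt d}$ \cite{Newman}.
In contrast, Theorem~\ref{hier} with $z=(x,y)$ and $H=|x|-y$ gives
\[
0\le\min\{y\colon(x,y)\in[P_r]\}-|x|\le Ce^{-cr}\qquad(|x|\le\tfrac12).
\]
So the gain comes from describing the worst-case objective implicitly.
\end{example}

\section{Conclusion}\label{s7}

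We showed that the best approximation of a semi-algebraic set by one polynomial inequality follows one of three laws.
Under {\bf (H1)}, the dominated region of \eqref{RVPOP} always follows the exponential one.
If {\bf (H2)} also holds, semidefinite programming attains this order, and the utopia point method inherits it.

These results concern the degree of approximation for a fixed instance.
Each complement increases the number of auxiliary variables exponentially, so the programs as written are far too large for computation.
We have not bounded their bit complexity or the cost of solving \eqref{Pr}.
It remains open whether smaller programs converge exponentially, and whether the hierarchy can be made to attain the rate $\exp(-cr^2)$ on sets of type (II).

\begin{thebibliography}{99}

\bibitem{AAB}
F.~Acquistapace, C.~Andradas, and F.~Broglia.
\newblock Separation of semialgebraic sets.
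\newblock {\em Journal of the American Mathematical Society}, 12:703--728, 1999.

\bibitem{ABR}
C.~Andradas, L.~Br\"ocker, and J.~M. Ruiz.
\newblock {\em Constructible Sets in Real Geometry}.
\newblock Springer, Berlin, 1996.

\bibitem{Averkov}
G.~Averkov.
\newblock Representing elementary semi-algebraic sets by a few polynomial inequalities: a constructive approach.
\newblock arXiv:0804.2134, 2008.

\bibitem{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy.
\newblock {\em Algorithms in Real Algebraic Geometry (2nd ed.)}.
\newblock Springer, Berlin, 2006.

\bibitem{BRS}
R.~Beigel, N.~Reingold, and D.~Spielman.
\newblock PP is closed under intersection.
\newblock {\em Journal of Computer and System Sciences}, 50:191--202, 1995.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, Berlin, 1998.

\bibitem{DHL}
F.~Dabbene, D.~Henrion, and C.~Lagoa.
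\newblock Simple approximations of semialgebraic sets and their applications to control.
\newblock {\em Automatica}, 78:110--118, 2017.

\bibitem{Ehrgott}
M.~Ehrgott.
\newblock {\em Multicriteria Optimization (2nd ed.)}.
\newblock Springer, Berlin, 2005.

\bibitem{Gan}
T.~Gan, B.~Xia, B.~Xue, N.~Zhan, and L.~Dai.
\newblock Nonlinear Craig interpolant generation.
\newblock In {\em Computer Aided Verification (CAV 2020)}. Springer, 2020.

\bibitem{GJ}
F.~Guo and L.~G. Jiao.
\newblock A new scheme for approximating the weakly efficient solution set of vector rational optimization problems.
\newblock arXiv:2205.12863, 2022.

\bibitem{HJLY}
T.~Han, L.~G. Jiao, J.~H. Lee, and J.~Yin.
\newblock A utopia point method-based robust vector polynomial optimization scheme.
\newblock arXiv:2209.04885, 2022.

\bibitem{HJ}
B.~Hanzon and D.~Jibetean.
\newblock Global minimization of a multivariate polynomial using matrix methods.
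\newblock {\em Journal of Global Optimization}, 27:1--23, 2003.

\bibitem{Hironaka}
H.~Hironaka.
\newblock Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II.
\newblock {\em Annals of Mathematics}, 79:109--326, 1964.

\bibitem{JL}
D.~Jibetean and M.~Laurent.
\newblock Semidefinite approximations for global unconstrained polynomial optimization.
\newblock {\em SIAM Journal on Optimization}, 16:490--514, 2005.

\bibitem{KL}
D.~Kuroiwa and G.~M. Lee.
\newblock On robust multiobjective optimization.
\newblock {\em Vietnam Journal of Mathematics}, 40:305--317, 2012.

\bibitem{Las10}
J.~B. Lasserre.
\newblock A ``joint+marginal'' approach to parametric polynomial optimization.
\newblock {\em SIAM Journal on Optimization}, 20:1995--2022, 2010.

\bibitem{Las15}
J.~B. Lasserre.
\newblock Tractable approximations of sets defined with quantifiers.
\newblock {\em Mathematical Programming}, 151:507--527, 2015.

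\bibitem{LPR}
H.~Lombardi, D.~Perrucci, and M.-F. Roy.
\newblock An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem.
\newblock {\em Memoirs of the American Mathematical Society}, 263(1277), 2020.

\bibitem{MHL}
V.~Magron, D.~Henrion, and J.~B. Lasserre.
\newblock Approximating Pareto curves using semidefinite relaxations.
\newblock {\em Operations Research Letters}, 42:432--437, 2014.

\bibitem{Newman}
D.~J. Newman.
\newblock Rational approximation to $|x|$.
\newblock {\em Michigan Mathematical Journal}, 11:11--14, 1964.

\bibitem{Sadullaev}
A.~Sadullaev.
\newblock An estimate for polynomials on analytic sets.
\newblock {\em Mathematics of the USSR-Izvestiya}, 20:493--502, 1983.

\bibitem{STL}
C.~Schlosser, M.~Tacchi, and A.~Lazarev.
\newblock Convergence rates for the moment-SoS hierarchy.
\newblock arXiv:2402.00436, 2024.

\bibitem{Sherstov}
A.~A. Sherstov.
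\newblock The intersection of two halfspaces has high threshold degree.
\newblock {\em SIAM Journal on Computing}, 42:2329--2374, 2013.

\bibitem{Optimal}
A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera.
\newblock Optimal degree bounds for sum-of-squares representations.
\newblock arXiv:2610.24638, 2026.

\bibitem{Wongkew}
R.~Wongkew.
\newblock Volumes of tubular neighbourhoods of real algebraic varieties.
\newblock {\em Pacific Journal of Mathematics}, 159:177--184, 1993.

\end{thebibliography}
\end{document}
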